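\documentclass[12pt]{article}
\usepackage[margin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\va}{\boldsymbol{a}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\vz}{\boldsymbol{z}}
\newcommand{\lin}{\mathrm{lin}}
\newcommand{\MC}{\mathrm{MC}}
\DeclareMathOperator{\Int}{INT}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Linear Monte Carlo quadrature without strata:\\
confidence intervals from Kolmogorov widths}
\author{Claude}
\date{Autonomous unpublished manuscript}

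\begin{document}
\maketitle

\begin{abstract}
Kunsch showed that linear Monte Carlo rules attain optimal confidence intervals
on the Sobolev classes $W_p^s([0,1]^d)$ with $s>d/p$, using a method that works
locally on sub-cubes. We ask whether locality is needed.
Let $1<p<\infty$ and $q=\min\{p,2\}$. Consider all function classes, on any
standard Borel probability space, whose $k$-th Kolmogorov width in $L_p$ is at
most $(k+1)^{-r}$. For every $r>0$ with $r\neq1/q$ we determine, up to constants,
the probabilistic error of the best linear $n$-point rule on the worst such
class, jointly in $n$ and the uncertainty $\delta\in(0,1/4)$.
For $r>1/q$ it is $n^{-r}\min\{1,n^{-1}\log\delta^{-1}\}^{1-1/q}$.
Each class has one unbiased rule with non-negative weights that achieves this
bound for all $\delta$, and on the worst class non-linear methods do no better.
For $r<1/q$ one has to add the term $n^{-1}(n/\delta)^{(1-qr)/p}$ and cap the sum
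at~$1$; here our rule depends on~$\delta$.
Hence Kunsch's rate follows from the widths alone if $1<p\le2$, but not if $p>2$
and $1/p<s/d<1/2$.
\end{abstract}

\textbf{Keywords.} Monte Carlo integration; linear methods; confidence intervals;
Kolmogorov widths; partial colouring; information-based complexity.

\section{Introduction}

Let $(G,\mu)$ be a standard Borel probability space, for instance a Borel subset
of $\R^d$ with any Borel probability measure. Our task is to approximate
\[
  \Int f=\int_G f\,\mathrm{d}\mu
\]
for $f$ from a class $\F$ of real integrable Borel functions.
A \emph{linear rule} has the form
\[
  Q_nf=\sum_{i=1}^n w_if(x_i),
\]
where the nodes $x_i\in G$ and the weights $w_i\in\R$ are random and do not depend
on~$f$. Its \emph{probabilistic error} at uncertainty $\delta$ is
\[
  e(Q_n,\delta,f):=\inf\{\eps>0\colon \P(|Q_nf-\Int f|>\eps)\le\delta\},
\]
and $e(Q_n,\delta,\F)$ is the supremum over $f\in\F$.
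We write $e^{\lin}(n,\delta,\F)$ for the infimum of this quantity over linear
rules, and $e^{\MC}(n,\delta,\F)$ for the infimum over all randomized methods
with $n$ function values, adaptive and non-linear ones included.
A linear rule is \emph{convex} if its weights are non-negative with sum one, and
\emph{unbiased} if $\E Q_nf=\Int f$ for all $f\in L_1$.
Given $p$ and $r$, we abbreviate
\[
  L:=\log\delta^{-1},\qquad q:=\min\{p,2\},\qquad
  \Phi(n,\delta):=n^{-r}\min\Bigl\{1,\frac Ln\Bigr\}^{1-1/q}.
\]

For the unit ball of $W_p^s([0,1]^d)$ with $r=s/d>1/p$, Kunsch and
Rudolf~\cite{KR19} proved that $e^{\MC}\asymp\Phi$. They subtract an
$L_q$-approximation of $f$ and apply the median of means to the residual.
This is non-linear, and it uses the Sobolev space only through the order of
approximation. Kunsch~\cite[Thm~2.1]{Ku23} then obtained the same rate with a
linear and unbiased rule, \emph{stratified control variates}, which does not
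depend on~$\delta$. His proof needs much more structure. On each small cube the
residual is bounded by the local semi-norm, and the local semi-norms add up
in~$\ell_p$. For $s/d<1/p$ he found a polynomial dependence on $\delta^{-1}$,
see \cite[Thms~2.3, 3.1, and~3.3]{Ku23}.

The resulting rate, however, shows no trace of the cubes. So we ask:
\emph{does a linear rule need locality in order to have optimal confidence
intervals, or is approximability enough?}
To make this precise we keep nothing of the class except its Kolmogorov widths
\[
  d_k(\F,L_p):=\inf_{\dim V\le k}\;\sup_{f\in\F}\;\inf_{g\in V}\|f-g\|_p ,
\]
where $V$ runs over subspaces of $L_p=L_p(G,\mu)$. For the Sobolev ball they
are of order~$k^{-s/d}$. Call $\F$ a \emph{$(p,r)$-class} if
$d_k(\F,L_p)\le(k+1)^{-r}$ for all $k\in\N_0$, and put
\[
  E_{p,r}(n,\delta):=\sup e^{\lin}(n,\delta,\F),
\]
with the supremum over all $(p,r)$-classes on all standard Borel probability spaces.

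\begin{theorem}\label{thm:main}
Let $1<p<\infty$ and $r>0$ with $r\ne1/q$, and put $\gamma:=(1-qr)/p$.
For $n\in\N$ and $\delta\in(0,\frac14)$,
\[
  E_{p,r}(n,\delta)\asymp
  \begin{cases}
    \Phi(n,\delta)&\text{if }r>1/q,\\[1ex]
    \min\Bigl\{1,\;\Phi(n,\delta)+\dfrac1n\Bigl(\dfrac n\delta\Bigr)^{\gamma}\Bigr\}
      &\text{if }r<1/q,
  \end{cases}
\]
with constants depending only on $p$ and $r$.
If $r>1/q$ and $n\ge n_0(p,r)$, then every $(p,r)$-class admits one unbiased convex
rule that achieves the upper bound for all $\delta\in(0,\frac14)$.
There is a $(p,r)$-class with $e^{\MC}(n,\delta,\F)\succeq\Phi(n,\delta)$.
\end{theorem}

For $1<p\le2$ the threshold $r=1/p$ and the rates on both sides of it are those
of~\cite{Ku23}, although there is now no geometry at all.
For $p>2$ the threshold is $1/2$ instead of $1/p$, and below it the new exponent
$(1-2r)/p$ appears. Thus, in the range $1/p<s/d<1/2$, linear rules succeed on
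Sobolev classes for a reason that the widths do not capture.

The closest results for general classes concern $p=2$.
Widths of order $k^{-r}$ with $r>1/2$ give deterministic rules with error
$n^{-r}$, under a separability assumption, by the work of Dolbeault, Krieg, and
M.~Ullrich~\cite{DKU23}, which builds on~\cite{KU21}.
For reproducing kernel Hilbert spaces, Neumayer, Sch\"afer, and
T.~Ullrich~\cite{NSU26} obtain this worst case order with non-negative weights.
In the same spaces, kernel thinning~\cite{DM24,CGSDM25} produces sub-Gaussian
errors by repeatedly halving a point set with random colourings such as that
of~\cite{BDGL18}; see also~\cite{BJ25}.
We use repeated halving too, and for $q=2$ and $r>1/2$ our argument is a short
variation on these ideas. The main work lies in the case $1<p<2$.
There the required tails are lighter than Gaussian, and a substitute for the
local semi-norms has to be found and carried through all halving steps.
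The recent linear-size discretizations of $L_p$-norms on a subspace
\cite{DK26,RR26} are related. They give uniform norm estimates, whereas we need the
distribution of the error for one integrand, and we do not use them.

Section~\ref{sec:upper} describes the method and proves the upper bounds.
Section~\ref{sec:lower} contains the lower bounds and completes the proof of
Theorem~\ref{thm:main}. Four auxiliary lemmas are proved in the appendix.
We count function values only and make no claim about the cost of constructing the rules.

\textbf{Asymptotic notation:}
We write $A\preceq B$ if $A\le CB$ on the whole stated range, and $A\asymp B$ if
also $B\preceq A$. Constants may change from line to line. They depend only on
the fixed exponents ($p$, $r$, and later $\theta$, $v$), never on $G$, $\mu$, $\F$,
$n$, or $\delta$. The norm of $L_p(G,\mu)$ is $\|\cdot\|_p$. For a random variable $Z$ we put
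$\|Z\|_{(u)}:=(\E|Z|^u)^{1/u}$, so that Markov's inequality gives
\begin{equation}\label{eq:markov}
  \P\bigl(|Z|>\mathrm{e}\,\|Z\|_{(u)}\bigr)\le \mathrm{e}^{-u}.
\end{equation}

\section{Balanced halving}\label{sec:upper}

An unbiased convex rule satisfies $\E|Q_nf|\le\|f\|_1$. Hence changing $f$ on a
null set almost surely leaves $Q_nf$ unchanged. We call the rule \emph{exact} on a
space $V$ if $Q_nf=\Int f$ almost surely for each $f\in V$.

We describe the method for a finite set $G$ whose points all have positive mass.
Lemma~\ref{lem:limit} will remove this restriction.
For a measure $\nu$ on $G$ write $\nu(g):=\sum_x\nu(x)g(x)$. Fix $b\in(1,2)$ and put
\[
  \eta:=\frac18\Bigl(\frac1b-\frac12\Bigr),\qquad m_\ell:=b^\ell n,
  \qquad\text{where } n\ge1/\eta .
\]
Choose $J\in\N$ with $m_J\ge\#G$ and start from $\nu_J:=\mu$.
Step $\ell=J,\dots,1$ receives a probability measure $\nu_\ell$ whose support
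$S_\ell$ has at most $m_\ell$ points. It draws a vector $\vxi\in[-1,1]^{S_\ell}$
and returns
\[
  \nu_{\ell-1}(x):=(1+\xi_x)\,\nu_\ell(x)\quad\text{for }x\in S_\ell ,
\]
with $\nu_{\ell-1}=0$ elsewhere. The integral of a function $g$ changes by
$D_\ell g:=\nu_{\ell-1}(g)-\nu_\ell(g)$.

By Lemma~\ref{lem:round} we may impose up to $6\eta m_\ell$ homogeneous linear
equations on $\vxi$, chosen in view of the previous steps. Conditionally on those
steps, $\vxi$ is then symmetric, takes finitely many values, leaves at most
$m_{\ell-1}$ points in the support, and satisfies
\begin{equation}\label{eq:SG}
  \|\langle\va,\vxi\rangle\|_{(u)}\le t\sqrt u\,\|\va\|_{\ell_2}
  \qquad\text{for all vectors }\va\text{ and all }u\ge1,
\end{equation}
where $t=t(b)$. We say that the step \emph{preserves} $g$ if we impose
$D_\ell g=0$, and that it \emph{freezes} $x$ if we impose $\xi_x=0$.
Every step preserves the constant function. Let $\va_\ell(g)$ be the vector with
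entries $\nu_\ell(x)g(x)$ at the unfrozen points of $S_\ell$ and $0$ at the frozen
ones. Then
\[
  D_\ell g=\langle\va_\ell(g),\vxi\rangle,\qquad
  \E\nu_\ell=\mu,\qquad \nu_{\ell-1}\le2\nu_\ell .
\]
The method, \emph{balanced halving}, is the unbiased convex $n$-point rule
\begin{equation}\label{eq:rule}
  Q_nf:=\nu_0(f)=\Int f+\sum_{\ell=1}^JD_\ell f .
\end{equation}
It has finitely many outcomes, so no question of measurability arises.
A point is called \emph{heavy} in step $\ell$ if $\nu_\ell(x)>1/(\eta m_\ell)$.
There are at most $\eta m_\ell$ heavy points.

The central estimate says that one rule can serve a whole scale of subspaces,
including those of dimension far beyond~$n$.

\begin{proposition}\label{prop:scale}
Let $1<p\le2$ and $\theta>1/p$. There are $\eta,C>0$, depending only on $p$ and
$\theta$, with the following property. Let $n\ge1/\eta$, and let
$Y_0\subset Y_1\subset\dots$ be subspaces of $L_p$ with $\dim Y_i\le\eta2^in$.
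Then there is an unbiased convex rule $Q_n$ that is exact on $Y_0$ and satisfies
\[
  \|Q_nf-\Int f\|_{(u)}\le C\,2^{i\theta}\min\Bigl\{1,\frac un\Bigr\}^{1-1/p}\|f\|_p
\]
for all $i\in\N_0$, $f\in Y_i$, and $u\ge1$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:limit} and the paragraph following its proof, we may assume that
$G$ is finite. Put $\alpha:=1-1/p$. The parameter $b$, and with it $\eta$, is
chosen below. Set $U_j:=Y_{\lfloor j\log_2b\rfloor}$, so that
$\dim U_j\le\eta m_j$. Take $J$ so large that $U_J$ contains every~$Y_i$.
Step $\ell$ will preserve a basis of $U_\ell$. We shall choose the other equations
so that
\begin{equation}\label{eq:goal}
  \|D_\ell f\|_{(u)}\le C\,b^{\theta(j-\ell)}\min\{1,u/m_\ell\}^{\alpha}\,\|f\|_p
  \qquad(1\le\ell<j\le J,\ f\in U_j).
\end{equation}
This suffices. Indeed, $f\in Y_i$ lies in $U_j$ for some $j\le J$ with
$b^j\le2^{i+1}$, and we can take $j=0$ if $i=0$. The terms with $\ell\ge j$ in
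\eqref{eq:rule} vanish, and the bounds \eqref{eq:goal} for the other terms are dominated by a geometric series.

\medskip\noindent\emph{The case $p=2$.}
Take $b=3/2$. Let $(\varphi_{j,k})_k$ be an orthonormal basis of $U_j$ and put
\[
  R_\ell:=\sum_{j=\ell+1}^Jb^{-2\theta(j-\ell)}\sum_k\varphi_{j,k}^2 .
\]
Step $\ell$ preserves $R_1,\dots,R_{\ell-1}$ and freezes the heavy points.
Since $2\theta>1$, it follows that $\nu_\ell(R_\ell)=\mu(R_\ell)\le Cm_\ell$.
The positive semidefinite matrix
\[
  \Gamma:=\sum_{j=\ell+1}^Jb^{-2\theta(j-\ell)}
     \sum_k\va_\ell(\varphi_{j,k})\,\va_\ell(\varphi_{j,k})^{\top}
\]
therefore has trace at most $\nu_\ell(R_\ell)/(\eta m_\ell)\le C$.
At most $\eta m_\ell$ of its eigenvalues exceed $\tr\Gamma/(\eta m_\ell)$.
We require $\vxi$ to be orthogonal to the corresponding eigenvectors, a device
familiar from discrepancy theory, see e.g.~\cite{La19}.
As $\ell\le b^\ell\le\eta m_\ell$, we have imposed at most $5\eta m_\ell$ equations.

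Let $P$ be the orthogonal projection onto the span of the other eigenvectors.
For $f\in U_j$ with $j>\ell$ and a unit vector $\vz$ in the range of $P$, the
Cauchy--Schwarz inequality gives
\[
  \langle\va_\ell(f),\vz\rangle^2
  \le\|f\|_2^2\;b^{2\theta(j-\ell)}\,\vz^\top\Gamma\vz
  \le C\,b^{2\theta(j-\ell)}m_\ell^{-1}\|f\|_2^2 .
\]
Hence $\|P\va_\ell(f)\|_{\ell_2}\le Cb^{\theta(j-\ell)}m_\ell^{-1/2}\|f\|_2$.
Since $D_\ell f=\langle P\va_\ell(f),\vxi\rangle$, the bound \eqref{eq:goal} follows
from \eqref{eq:SG} and $\|\vxi\|_{\ell_2}\le\sqrt{m_\ell}$.

\medskip\noindent\emph{The case $1<p<2$.}
Choose $b<2$ close to $2$, and then $\kappa\in(1/b,1)$ close to $1$, such that
\begin{equation}\label{eq:kappa}
  2^{1/p}\kappa^{-\alpha}\le b^\theta .
\end{equation}
A summable positive sequence $(\eps_h)_{h\ge1}$, depending only on $p$ and
$\theta$, is specified in \eqref{eq:epsh} below. Put
$\Lambda_h:=\prod_{k>h}(1+\eps_k)$ for $h\ge0$. We construct the steps so that
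every realization satisfies
\begin{equation}\label{eq:inv}
  \nu_\ell(|f|)\le\Lambda_{\ell-j}\|f\|_p\qquad(0\le j\le\ell,\ f\in U_j).
\end{equation}
For $\ell=J$ this holds because $\|f\|_1\le\|f\|_p$.
Suppose it holds at the levels $J,\dots,\ell$, where $\ell\ge1$.
All probabilities in what follows are conditional on the previous steps.

\emph{The equations.}
For $j\le\ell$, Lemma~\ref{lem:pisier} applied to $U_j$, $\nu_\ell$, and
$\Lambda_{\ell-j}$ yields a function $\rho_{j,\ell}\ge0$ with
$\nu_\ell(\rho_{j,\ell})\le1$. The functions $\rho_{j,j}$ with $j>\ell$ have been
obtained in the same way in earlier steps. Put
\[
  R_\ell:=\sum_{j=\ell}^J\kappa^{j-\ell}\rho_{j,j},\qquad
  R_\ell':=\sum_{j=0}^{\ell-1}\kappa^{\ell-j}\rho_{j,\ell}.
\]
Step $\ell$ preserves $R_\ell$. We have $R_J=\rho_{J,J}$ and
$R_\ell=\rho_{\ell,\ell}+\kappa R_{\ell+1}$ for $\ell<J$, so induction gives
$\nu_\ell(R_\ell)\le1/(1-\kappa)$. The same bound holds for $\nu_\ell(R_\ell')$.
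We freeze all points with
\[
  \nu_\ell(x)\,(R_\ell+R_\ell')(x)>\frac{C_1}{m_\ell},
  \qquad C_1:=\frac2{(1-\kappa)\eta}.
\]
There are at most $\eta m_\ell$ of them, so there are at most $4\eta m_\ell$
equations in total. For the moment let $\vxi$ be as in Lemma~\ref{lem:round}.

\emph{Moment bounds.}
Let $j\ne\ell$, $h:=|j-\ell|$, and $f\in U_j$ with $\|f\|_p\le1$.
We apply \eqref{eq:pisier2} with $\nu'=\nu_\ell$ and $\beta=C_1\kappa^{-h}/m_\ell$
to sets of unfrozen points. If $j>\ell$ we use $\nu=\nu_j$, $\rho=\rho_{j,j}$, and
$K=2^h$. If $j<\ell$ we use $\nu=\nu_\ell$, $\rho=\rho_{j,\ell}$, and $K=1$.
This verifies the hypothesis of Lemma~\ref{lem:hoeffding} for $\va_\ell(f)$ and
$\va_\ell(|f|)$. For $u\ge1$ we obtain
\begin{align}
  \|D_\ell f\|_{(u)}
    &\le C_2\Lambda_0\,2^{h/p}\kappa^{-\alpha h}\min\{1,u/m_\ell\}^\alpha
    &&\text{if }j>\ell,\label{eq:up}\\
  \bigl\|D_\ell|f|\bigr\|_{(u)}
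    &\le C_2\Lambda_h\,\kappa^{-\alpha h}(u/m_\ell)^\alpha
    &&\text{if }j<\ell.\label{eq:down}
\end{align}
Here $C_2$ depends only on $p$, $b$, and $\kappa$, and not on $(\eps_h)$.
We may therefore define
\begin{equation}\label{eq:epsh}
  \eps_h':=\mathrm{e}\,C_2\bigl(4h(\kappa b)^{-h}\bigr)^\alpha,\qquad
  \eps_h:=\eps_h'+2^{-h}.
\end{equation}
This sequence is summable because $\kappa b>1$ and $\alpha>0$.

\emph{The invariant.}
For $j<\ell$ and $h=\ell-j$, choose a $2^{-h}$-net $\mathcal N_j$ in the
$L_p$-unit ball of $U_j$ with
$\#\mathcal N_j\le(1+2^{h+1})^{\dim U_j}\le \mathrm{e}^{2hm_j}$.
Consider the event
\[
  \mathcal E:=\bigl\{\,\bigl|D_\ell|g|\bigr|\le\eps'_{\ell-j}\Lambda_{\ell-j}
     \text{ for all }j<\ell\text{ and }g\in\mathcal N_j\bigr\}.
\]
Use \eqref{eq:markov} and \eqref{eq:down} with $u=4hm_j$, so that
$u/m_\ell=4hb^{-h}$. The union bound shows that $\mathcal E$ fails with probability
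at most $\sum_{h\ge1}\mathrm{e}^{-2h}<1/2$.

In step $\ell$ we actually draw $\vxi$ conditioned on $\mathcal E$.
The event is invariant under $\vxi\mapsto-\vxi$, so the vector remains symmetric.
Conditioning multiplies the norms $\|\cdot\|_{(u)}$ by at most~$2$.
Hence \eqref{eq:up} and \eqref{eq:kappa} give \eqref{eq:goal}.
Finally, let $j<\ell$ and $f\in U_j$ with $\|f\|_p\le1$, and pick
$g\in\mathcal N_j$ with $\|f-g\|_p\le2^{-h}$. Since $|\xi_x|\le1$,
\[
  \nu_{\ell-1}(|f|)\le\nu_\ell(|f|)+D_\ell|g|+\nu_\ell(|f-g|)
  \le\Lambda_h(1+\eps_h'+2^{-h})=\Lambda_{h-1}.
\]
This is \eqref{eq:inv} at level $\ell-1$, and the induction is complete.
\end{proof}

For rapidly decaying widths we now decompose the integrand dyadically, as is done
for $L_2$-approximation in~\cite{KU21}.

\begin{theorem}\label{thm:fast}
Let $1<p<\infty$ and $\theta>1/q$. There are $c,C,n_0>0$, depending only on $p$
and~$\theta$, such that for every $\F\subset L_p$ and $n\ge n_0$ there is an
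unbiased convex rule $Q_n$ with
\[
  e(Q_n,\delta,\F)\le C\min\Bigl\{1,\frac Ln\Bigr\}^{1-1/q}
    \sum_{i=0}^\infty2^{i\theta}\,d_{\lfloor c2^in\rfloor}(\F,L_p)
\]
for all $\delta\in(0,\frac14)$. In particular, for a $(p,r)$-class with $r>1/q$,
the choice $\theta=(r+1/q)/2$ gives $e(Q_n,\delta,\F)\preceq\Phi(n,\delta)$.
\end{theorem}

\begin{proof}
Since $d_k(\F,L_q)\le d_k(\F,L_p)$, we may assume that $p=q$. Take $\eta$ from
Proposition~\ref{prop:scale}, and put $c:=\eta/2$, $n_0:=1/\eta$, and
$\omega_i:=d_{\lfloor c2^in\rfloor}(\F,L_p)$. We may assume that the series converges.
Choose spaces $W_i$ of dimension at most $c2^in$ such that every $f\in\F$ has an
approximant $f_i\in W_i$ with $\|f-f_i\|_p\le2\omega_i$.
(If $\omega_i=0$, the span of $\F$ is such a space.)
The spaces $Y_i:=W_0+\dots+W_i$ satisfy $\dim Y_i\le\eta2^in$.
Let $Q_n$ be the rule of Proposition~\ref{prop:scale}.

We have $f_0\in Y_0$ and $f_i-f_{i-1}\in Y_i$ with $\|f_i-f_{i-1}\|_p\le4\omega_{i-1}$.
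Moreover, $\E|Q_nf-Q_nf_i|\le\|f-f_i\|_1\to0$. Fatou's lemma and the triangle
inequality give
\[
  \|Q_nf-\Int f\|_{(u)}\le C\min\{1,u/n\}^{1-1/p}\sum_{i\ge1}2^{i\theta}\omega_{i-1}.
\]
Apply \eqref{eq:markov} with $u=L$. For a $(p,r)$-class we have
$\omega_i\le(c2^in)^{-r}$, which gives the last assertion.
\end{proof}

\begin{remark}[Worst case error]
Letting $\delta\to0$, we see that for a $(p,r)$-class with $r>1/q$ each integrand
has error at most $Cn^{-r}$ almost surely. If $\F$ is countable, almost every
realization of $Q_n$ is therefore a deterministic convex rule with this worst case error.
\end{remark}

\begin{remark}[Mixed smoothness]
Spaces of dominating mixed smoothness are named in \cite[Rem~2.9]{Ku23} as a
challenge for stratified control variates. The periodic Sobolev ball of mixed
smoothness $s$ and integrability $1<p<\infty$ has $L_p$-widths of order
$k^{-s}(\log k)^{(d-1)s}$, see~\cite{DTU18}. For $s>1/q$, Theorem~\ref{thm:fast}
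gives a linear rule with error at most
\[
  C_{p,s,d}\;n^{-s}(\log n)^{(d-1)s}\min\{1,L/n\}^{1-1/q}
\]
for all $\delta\in(0,\frac14)$. We do not claim that the power of $\log n$ is
optimal. On an individual class, integration can be easier than the widths suggest.
\end{remark}

For slowly decaying widths we use a simpler version of the method. It is exact on a
given space and obeys an inequality of the type that Fuk and Nagaev~\cite{FN71}
proved for independent samples.

\begin{proposition}\label{prop:FN}
Let $n\ge48$ and let $V\subset L_1$ be a subspace with $\dim V\le n/24$.
There is an unbiased convex rule $Q_n$, exact on $V$, such that
\[
  e(Q_n,\delta,g)\le C_v\Bigl[\Bigl(\frac Ln\Bigr)^{1-1/q}\|g\|_q
     +\frac1n\Bigl(\frac n\delta\Bigr)^{1/v}\|g\|_v\Bigr]
\]
for all $1<q\le2$, $1<v<\infty$, $g\in L_q\cap L_v$, and $\delta\in(0,\frac14)$.
\end{proposition}

\begin{proof}
Again we may assume that $G$ is finite. Take $b=3/2$, so that $\eta=1/48$.
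Every step preserves a basis of $V$ and freezes the heavy points.
This makes at most $4\eta m_\ell$ equations, and it ensures that
\begin{equation}\label{eq:light}
  \|\va_\ell(g)\|_{\ell_v}^v\le(\eta m_\ell)^{1-v}\,\nu_\ell(|g|^v)
  \qquad\text{for all }v\ge1 .
\end{equation}
Put $N_u(g):=\max_\ell\|\nu_\ell(|g|)\|_{(u)}$ for $u\ge1$. This quantity is finite and satisfies
\begin{equation}\label{eq:N}
  N_u(g)\le\|g\|_1+\sum_\ell\bigl\|D_\ell|g|\bigr\|_{(u)} .
\end{equation}

By \eqref{eq:SG}, and by \eqref{eq:light} with exponent $2$,
\begin{equation}\label{eq:sumD}
  \sum_\ell\|D_\ell g\|_{(u)}\le C\sqrt{u/n}\;N_u(g^2)^{1/2}.
\end{equation}
Let $|g|\le1$. Applying \eqref{eq:N} and \eqref{eq:sumD} to $g^2$ and using
$g^4\le g^2$, we get $N_u(g^2)\le\|g\|_2^2+C\sqrt{u/n}\,N_u(g^2)^{1/2}$.
Thus $N_u(g^2)^{1/2}\le\|g\|_2+C\sqrt{u/n}$. Insert this into \eqref{eq:sumD}.
By homogeneity, for every $g$ and $u\ge1$,
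\begin{equation}\label{eq:bernstein}
  \|Q_ng-\Int g\|_{(u)}\le C\Bigl(\sqrt{\frac un}\,\|g\|_2+\frac un\,\|g\|_\infty\Bigr).
\end{equation}

Next fix $v>1$. Combine \eqref{eq:SG} with
$\|\va\|_{\ell_2}^2\le\|\va\|_{\ell_1}\|\va\|_{\ell_v}$, the Cauchy--Schwarz
inequality, \eqref{eq:light}, and $\E\nu_\ell=\mu$. This gives
\[
  \bigl\|D_\ell|g|\bigr\|_{(v)}\le C_v\bigl(N_v(g)\,m_\ell^{1/v-1}\|g\|_v\bigr)^{1/2}.
\]
Summing over $\ell$ and solving the quadratic inequality that results from
\eqref{eq:N}, we obtain
\begin{equation}\label{eq:rosenthal}
  \|Q_ng-\Int g\|_{(v)}\le N_v(g)+\|g\|_1\le C_v\bigl(\|g\|_1+n^{1/v-1}\|g\|_v\bigr).
\end{equation}

Now let $g\neq0$, put $T:=(n/\delta)^{1/v}\|g\|_v$, and split $g=g'+g''$ with
$g':=g\,\ind_{\{|g|\le T/L\}}$. Then
\[
  \|g''\|_1\le(T/L)^{1-v}\|g\|_v^v=L^{v-1}\delta\,T/n\le C_v\,\delta^{1/v}T/n,
\]
and $n^{1/v-1}\|g''\|_v\le\delta^{1/v}T/n$.
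By \eqref{eq:rosenthal} and Markov's inequality, $e(Q_n,\delta/2,g'')\le C_vT/n$.
By \eqref{eq:bernstein} and \eqref{eq:markov} with $u=\log(2/\delta)\le2L$,
\[
  e(Q_n,\delta/2,g')\le C\bigl(\sqrt{L/n}\,\|g'\|_2+T/n\bigr).
\]
Finally, $\|g'\|_2^2\le(T/L)^{2-q}\|g\|_q^q$ implies
\[
  \sqrt{L/n}\,\|g'\|_2\le(T/n)^{1-q/2}\bigl((L/n)^{1-1/q}\|g\|_q\bigr)^{q/2}
  \le T/n+(L/n)^{1-1/q}\|g\|_q .
\]
Adding the bounds for $g'$ and $g''$ proves the assertion.
\end{proof}

We shall apply this after a change of density. We use the following standard
consequence of a theorem of Lewis~\cite{Le78}, see also~\cite[Sec~7]{BLM89}.
If $1<p<\infty$ and $Y\subset L_p$ has dimension at most $k$, then there is a function
$M\ge0$ with $\|M\|_p\le1$ such that
\begin{equation}\label{eq:lewis}
  |f|\le k^{1/q}\|f\|_p\,M\quad\text{almost everywhere, for each }f\in Y,
\end{equation}
where $q=\min\{p,2\}$.

\begin{theorem}\label{thm:slow}
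Let $1<p<\infty$, $0<r<1/q$, and $\gamma=(1-qr)/p$. For every $(p,r)$-class $\F$,
$n\ge48$, and $\delta\in(0,\frac14)$ there is an unbiased convex rule $Q_n$,
depending on $\delta$, with
\[
  e(Q_n,\delta,\F)\preceq n^{-r}\Bigl(\frac Ln\Bigr)^{1-1/q}
     +\frac1n\Bigl(\frac n\delta\Bigr)^\gamma .
\]
\end{theorem}

\begin{proof}
As in the proof of Theorem~\ref{thm:fast}, but working in $L_p$ also for $p>2$,
choose nested spaces $Y_i\subset L_p$ with $\dim Y_i\le2^in/48$ such that every
$f\in\F$ has approximants $f_i\in Y_i$ with $\|f-f_i\|_p\preceq(2^in)^{-r}$. Put
\[
  k_*:=(n/\delta)^{q/p},\qquad \sigma:=\frac{1/q-r}2>0,\qquad
  T:=k_*^{2\sigma}=(n/\delta)^\gamma ,
\]
and note that $k_*^{-r}=T(\delta/n)^{1/p}$. Let $i_*\ge0$ be minimal with
$2^{i_*}n\ge k_*$. With $M_i$ from \eqref{eq:lewis} for $Y_i$, define the
probability density
\[
  \varrho:=\frac1Z\Bigl(1+\sum_{i=1}^{i_*}2^{-\sigma(i_*-i)}M_i\Bigr),
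  \qquad\text{where }1\le Z\preceq1 .
\]
Write $\|\cdot\|_{v,\varrho}$ for the norm of $L_v(G,\varrho\mu)$.
Since $\varrho\ge1/Z$, we have $\|g/\varrho\|_{p,\varrho}\preceq\|g\|_p$ for all $g\in L_p$.
Let $\widetilde Q_n$ be the rule of Proposition~\ref{prop:FN} for the measure
$\varrho\mu$ and the space $(Y_0+\R\ind)/\varrho$. Then
$Q_nf:=\widetilde Q_n(f/\varrho)$ is an unbiased convex rule for $\mu$ that is exact on~$Y_0$.

For $f\in\F$, the error of $Q_n$ is the sum of the errors of $\widetilde Q_n$ on
\[
  g_1:=(f_{i_*}-f_0)/\varrho\qquad\text{and}\qquad g_2:=(f-f_{i_*})/\varrho .
\]
We have $\|g_1\|_{q,\varrho}+\|g_2\|_{q,\varrho}\preceq n^{-r}$ and
$\|g_2\|_{p,\varrho}\preceq T(\delta/n)^{1/p}$.
If $i_*=0$, then $g_1=0$. Otherwise $k_*\le2^{i_*}n<2k_*$, and for $1\le i\le i_*$
the function $\Delta_i:=(f_i-f_{i-1})/\varrho$ satisfies
\begin{align*}
  \|\Delta_i\|_\infty&\preceq(2^in)^{2\sigma}\,2^{\sigma(i_*-i)}\preceq T\,2^{-\sigma(i_*-i)},\\
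  \|\Delta_i\|_{p,\varrho}&\preceq(2^in)^{-r}\le T(\delta/n)^{1/p}\,2^{r(i_*-i)}.
\end{align*}
Fix $v=v(p,r)>p$ so large that $rp/v<\sigma(1-p/v)$.
Using $\|\Delta_i\|_{v,\varrho}\le\|\Delta_i\|_{p,\varrho}^{p/v}\|\Delta_i\|_\infty^{1-p/v}$
and summing a geometric series, we get $\|g_1\|_{v,\varrho}\preceq T(\delta/n)^{1/v}$.
It remains to apply Proposition~\ref{prop:FN} at uncertainty $\delta/2$,
to $g_1$ with exponent $v$ and to $g_2$ with $p$ in place of~$v$.
\end{proof}

\section{Lower bounds for dyadic classes}\label{sec:lower}

In this section $G=[0,1)$ carries the Lebesgue measure.
The half-open dyadic intervals of length $2^{-j}$ are said to have \emph{level} $j$,
and $X_j$ is the span of their indicator functions. Let
\[
  \mathcal B:=\bigl\{f\colon\|f\|_p\le1\text{ and }
     \dist_{L_p}(f,X_j)\le2^{-(j+1)r}\text{ for all }j\in\N_0\bigr\}.
\]
This is the unit ball of a semi-norm. It is a $(p,r)$-class, since
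$d_k(\mathcal B,L_p)\le2^{-(j+1)r}$ for $2^j\le k<2^{j+1}$.
It contains every $f\in X_j$ with $\|f\|_p\le2^{-jr}$.

The first bound is a direct application of two results of Kunsch and Rudolf
\cite[Lemmas~2.1 and~2.2]{KR19}. Suppose that $f_1,\dots,f_N$ have disjoint supports and
a common integral $\lambda>0$, and that $\F$ is the unit ball of a semi-norm.
\begin{itemize}
\item[(a)] If $n\ge17$, $N\ge5n+6$, $\delta<1/3$, and $\F$ contains all sums
  $\sum_{i=1}^N\pm f_i$, then
  $e^{\MC}(n,\delta,\F)\ge\lambda\min\{\sqrt{n\log_4(1/(3\delta))},\,n\}$.
\item[(b)] If $N\ge4n$, $1\le M\le N$, $\delta<2^{-1-\lceil M/2\rceil}$, and $\F$
  contains all signed sums of $M$ distinct functions $f_i$, then
  $e^{\MC}(n,\delta,\F)\ge\lambda M/2$.
\end{itemize}

\begin{theorem}\label{thm:LBall}
Let $1<p<\infty$ and $r>0$. Then $e^{\MC}(n,\delta,\mathcal B)\succeq\Phi(n,\delta)$
for $n\in\N$ and $\delta\in(0,\frac14)$.
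\end{theorem}

\begin{proof}
By monotonicity in $n$ we may assume that $n\ge17$. Let $N$ be the least power of two
with $N\ge5n+6$, and let $I_1,\dots,I_N$ be the dyadic intervals of length $1/N$.
For $p\ge2$ use (a) with $f_i=N^{-r}\ind_{I_i}$.
For $p<2$ use (b) with
\[
  M=\min\{N,\lceil\log_2\delta^{-1}\rceil-2\}\asymp\min\{n,L\},\qquad
  f_i=N^{-r}(N/M)^{1/p}\,\ind_{I_i},
\]
which gives the lower bound $\frac12N^{-r}(M/N)^{1-1/p}$.
\end{proof}

For $r<1/q$ we have $0<\gamma<1$, and we consider the class of spikes
\[
  \mathcal S:=\{2^{j\gamma}\ind_I\colon j\in\N_0,\ I\text{ dyadic of level }j\}.
\]
Narrow spikes are also the source of the lower bounds in \cite[Sec~3]{Ku23}.
For $p>2$ ours are higher than scaling suggests, because $\gamma>1/p-r$.
They can still be approximated well, by spaces that are not local.

\begin{theorem}\label{thm:LBlin}
Let $1<p<\infty$, $0<r<1/q$, and $\gamma=(1-qr)/p$. Then
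$d_k(\mathcal S,L_p)\preceq(k+1)^{-r}$ for $k\in\N_0$, and
\[
  e^{\lin}(n,\delta,\mathcal S)\succeq
  \min\Bigl\{1,\frac1n\Bigl(\frac n\delta\Bigr)^\gamma\Bigr\}
  \qquad\text{for }n\in\N,\ \delta\in(0,\tfrac14).
\]
\end{theorem}

\begin{proof}
\emph{Widths.} A spike of level $j$ has $L_p$-norm $2^{-jqr/p}\le1$.
For $p\le2$ this shows that $\mathcal S\subset\mathcal B$, so let $p>2$.

We first show that for all $M,k\in\N$ the indicators of $M$ disjoint intervals
$I_1,\dots,I_M$ of length $1/M$ lie within distance $Ck^{-1/2}$ of a space of
dimension at most $k$. This is a classical estimate for widths of octahedra,
see~\cite{Gl84}, and we include a proof. Take independent random signs
$\epsilon_{x,i}$ and put
\[
  A_{xy}:=\frac1k\sum_{i=1}^k\epsilon_{x,i}\epsilon_{y,i}\qquad(1\le x,y\le M).
\]
The functions $\sum_xA_{xy}\ind_{I_x}$ span a space of dimension at most $k$,
and $A_{yy}=1$. For fixed $y$ the variables $k^{p/2}|A_{xy}|^p$, $x\ne y$, are
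independent. By Khintchine's inequality their means and variances are bounded in
terms of~$p$. For large $C=C(p)$, Chebyshev's inequality shows that their sum
exceeds $C^pM$ with probability less than $1/M$. Hence some choice of signs gives
$\|\ind_{I_y}-\sum_xA_{xy}\ind_{I_x}\|_p\le Ck^{-1/2}$ for all~$y$.

Now fix $k\ge1$. Spikes with $2^j>k^{p/2}$ have norm at most $k^{-r}$.
For each remaining level $j$ we use a space of dimension at most
$k_j:=\lceil k^{2r}2^{2j\gamma}\rceil$. It approximates the spikes of that level
with error at most $C2^{j\gamma}k_j^{-1/2}\le Ck^{-r}$.
Since $2r+p\gamma=1$ and $\gamma>0$, we have $\sum_jk_j\preceq k$.
Together with $d_0(\mathcal S,L_p)\le1$, this proves the bound on the widths.

\medskip\noindent\emph{Error.}
Let $Q_n$ be any linear rule and write $Q(I):=Q_n\ind_I$.
We may assume that $e(Q_n,\delta,\mathcal S)<1/2$. Take any $\eps$ with
$e(Q_n,\delta,\mathcal S)<\eps\le1/2$. Call an interval $I$ of level $j$ \emph{good} if
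\[
  |Q(I)-2^{-j}|\le\eps2^{-j\gamma},
\]
and \emph{bad} otherwise. Each interval is bad with probability at most $\delta$.
So the number $B_j$ of bad intervals of level $j$ satisfies $\E B_j\le\delta2^j$.

Let $j_0\ge0$ be maximal with $\eps2^{j_0(1-\gamma)}\le1/2$.
Then $2^{-j}\le4\eps2^{-j\gamma}$ for $j\ge j_0$. Good intervals therefore satisfy
\[
  Q(I)\ge2^{-j_0-1}\ \text{ at level }j_0,\qquad
  Q(I)\le5\eps2^{-j\gamma}\ \text{ at every level }j\ge j_0 .
\]
In particular, each good interval of level $j_0$ contains a node.
Taking expectations gives $(1-\delta)2^{j_0}\le n$.
Hence the integer $j_1$ with $2^{j_1}\le n/\delta<2^{j_1+1}$ is at least~$j_0$.

Start from the good intervals of level $j_0$. Keep bisecting an interval as long as
its level is below $j_1$ and both of its halves are good.
We end with disjoint good intervals, each of which has level $j_1$ or has a bad half.
At most $n$ intervals of level $j_1$ have $Q(I)\neq0$. By additivity of $Q$,
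\[
  (2^{j_0}-B_{j_0})\,2^{-j_0-1}
  \le5\eps\Bigl(n2^{-j_1\gamma}+\sum_{j=j_0}^{j_1-1}2^{-j\gamma}B_{j+1}\Bigr).
\]
Taking expectations once more, we find
\[
  \frac38\le5\eps\Bigl(n2^{-j_1\gamma}+2\delta\sum_{j=0}^{j_1-1}2^{j(1-\gamma)}\Bigr)
  \preceq\eps\,n\,(n/\delta)^{-\gamma}.
\]
Letting $\eps$ decrease to $e(Q_n,\delta,\mathcal S)$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
On a $(p,r)$-class the zero rule has error at most $d_0(\F,L_p)\le1$.
This gives the upper bound for bounded $n$.
For $r>1/q$ the remaining assertions are Theorems~\ref{thm:fast} and~\ref{thm:LBall}.

Let $r<1/q$. If $L\le n$, the upper bound follows from Theorem~\ref{thm:slow} and
the zero rule. If $L>n$, then
$n^{-1}(n/\delta)^\gamma\ge n^{-1}\mathrm{e}^{\gamma n}\ge\gamma$, and the zero rule suffices.
For a suitable $c=c(p,r)>0$, the set $c\,(\mathcal B\cup\mathcal S)$ is a
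$(p,r)$-class. Theorems~\ref{thm:LBall} and~\ref{thm:LBlin} give the lower bounds
on this one class, for all $n$ and~$\delta$.
\end{proof}

\begin{remark}[Where locality matters]
Take $s=1$, $d=3$, and $p=4$, so that $r=1/3$ and $\gamma=1/12$.
On the Sobolev ball, stratified control variates has error of order
$n^{-5/6}\sqrt L$ for $L\le n$. On the worst class with the same order of widths,
every linear rule incurs the further term $n^{-11/12}\delta^{-1/12}$, capped at a
constant. At $\delta=n^{-11}$, linear rules on this class do not converge at all.
In general, for $p>2$ and $r<1/2$, the further term is dominated by
$\Phi(n,\delta)$ as long as $\delta\ge n^{1-p/2}$.
\end{remark}

\begin{remark}[The price of linearity]
Let $r<1/q$. With uncertainty $1/8$, Theorem~\ref{thm:slow} gives the error
$Cn^{-(r+1-1/q)}$. Taking the median of about $L$ independent runs, as in
\cite[Sec~3.1]{KR19}, yields $e^{\MC}(n,\delta,\F)\preceq(L/n)^{r+1-1/q}$ on every
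$(p,r)$-class. So the polynomial dependence on $\delta^{-1}$ is caused by linearity.
\end{remark}

\begin{remark}[Cases not covered]
We have not determined $E_{p,r}$ at the threshold $r=1/q$, nor for $p=1$, where the
sequence \eqref{eq:epsh} is no longer summable. For $r<1/q$ we also leave open how
much is lost if the rule must not depend on~$\delta$.
\end{remark}

\appendix
\section{Stochastic tools}

The first lemma provides the random vector of a halving step.
Rounding under linear constraints by a martingale is the idea of the cube method in
survey sampling~\cite{DT04}. Obtaining a partial colouring by projecting a Gaussian
vector is due to Rothvoss~\cite{Ro17}. The divergence formula by which we count the
unrounded coordinates is used in the same way in~\cite{MW00}.

\begin{lemma}\label{lem:round}
Let $b\in(1,2)$, $\eta=\frac18(\frac1b-\frac12)$, and $m\ge1/\eta$.
Let $S$ be a set with $\#S\le m$, and let $X\subset\R^S$ be a subspace of codimension
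at most $6\eta m$. There is a symmetric random vector $\vxi\in X\cap[-1,1]^S$ with
finitely many values such that $\#\{x\colon\xi_x>-1\}\le m/b$ always holds and
\eqref{eq:SG} is valid with $t=t(b)$.
\end{lemma}

\begin{proof}
Let $X_0\subset X$ consist of the vectors with coordinate sum zero. Its codimension
in $\R^S$ is at most $7\eta m$. The Euclidean nearest point map $\Pi$ onto the polytope
$X_0\cap[-1,1]^S$ is odd and $1$-Lipschitz. Put
$\boldsymbol\zeta:=\Pi(\lambda\vz)$, where $\vz$ is a standard Gaussian vector and
$\lambda:=2/\eta$. Then $\langle\va,\boldsymbol\zeta\rangle$ is an odd
$\lambda\|\va\|_{\ell_2}$-Lipschitz function of $\vz$.
By Gaussian concentration, $\boldsymbol\zeta$ satisfies \eqref{eq:SG} with
constant $C\lambda$.

For a face $F$ of the polytope, the preimage of its relative interior under $\Pi$
is the sum of that relative interior and the normal cone of $F$.
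On this convex set, $\Pi$ agrees with the orthogonal projection onto the affine
hull of $F$. Boundaries of convex sets are null sets. So almost surely
$(\operatorname{div}\Pi)(\lambda\vz)$ equals the dimension $D$ of the smallest
face containing $\boldsymbol\zeta$. Gaussian integration by parts gives
\[
  \lambda\,\E D=\E\langle\vz,\boldsymbol\zeta\rangle\le\E\|\vz\|_{\ell_1}\le m ,
\]
and therefore $\P(D\le\eta m)\ge1/2$.

Let $k_+$, $k_-$, and $k_0$ count the coordinates of $\boldsymbol\zeta$ that equal $1$,
equal $-1$, and lie in $(-1,1)$, respectively. Small vectors of $X_0$ supported on the
last group of coordinates can be added to and subtracted from $\boldsymbol\zeta$
without leaving the polytope. Hence $D\ge k_0-7\eta m$.
The event $\{k_0\le8\eta m\}$ is thus symmetric and has probability at least $1/2$.
Condition $\boldsymbol\zeta$ on it. This keeps the symmetry and at most doubles the
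constant in~\eqref{eq:SG}. Since the coordinates sum to zero, $k_+\le k_-+k_0$, so
$k_+\le m/2$ and
\[
  k_++k_0\le m/2+8\eta m=m/b .
\]

Finally, let $\vxi$ be the conditional expectation of this vector given which
coordinates equal $1$ and which equal $-1$. Then $\vxi$ is symmetric, takes
finitely many values in the polytope, and retains all coordinates equal to $-1$.
It satisfies \eqref{eq:SG} by Jensen's inequality.
\end{proof}

The next lemma is a version of \cite[Lem~A.1]{Ku23} for dependent variables and
under a weak $\ell_p$-condition. The proof uses the same splitting.

\begin{lemma}\label{lem:hoeffding}
Let $1<p<2$ and $\#S\le m$, and let $\vxi\in[-1,1]^S$ satisfy \eqref{eq:SG}.
If $\sum_{x\in B}|a_x|\le H(\#B)^{1-1/p}$ for all $B\subset S$, then
\[
  \|\langle\va,\vxi\rangle\|_{(u)}\le C(p,t)\,H\min\{u,m\}^{1-1/p}
  \qquad\text{for all }u\ge1 .
\]
\end{lemma}

\begin{proof}
The choice $B=S$ gives the bound $Hm^{1-1/p}$.
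The $\lceil u\rceil$ entries of largest modulus contribute at most $H(2u)^{1-1/p}$.
The $k$-th largest modulus is at most $Hk^{-1/p}$, so the other entries have
$\ell_2$-norm at most $(2/p-1)^{-1/2}Hu^{1/2-1/p}$. Apply \eqref{eq:SG} to them.
\end{proof}

The function $\rho$ in the following lemma takes over the role of the local
semi-norms. Inequality \eqref{eq:pisier1} and its proof are a finite version of
Pisier's factorization through weak~$L_p$~\cite{Pi86}.
The combination of such a factorization with a net argument, which we used for
\eqref{eq:inv}, goes back to~\cite{BLM89}.

\begin{lemma}\label{lem:pisier}
Let $G$ be finite, let $\mu$ have full support, and let $1<p\le2$.
Let $U\subset L_p$ be a subspace, $\Lambda>0$, and $\nu$ a measure on $G$ with
$\nu(|f|)\le\Lambda\|f\|_p$ for all $f\in U$. There is $\rho\colon G\to[0,\infty)$
with $\nu(\rho)\le1$ such that every $f\in U$ with $\|f\|_p\le1$ satisfies
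\begin{equation}\label{eq:pisier1}
  \nu\bigl((|f|-\Lambda\tau\rho)_+\bigr)\le\Lambda\tau^{1-p}
  \qquad\text{for all }\tau>0 .
\end{equation}
Consequently, let $K,\beta>0$, let $\nu'\le K\nu$ be a measure, and let
$B\subset G$ be a set on which $\nu'(x)\rho(x)\le\beta$. Then, for the same~$f$,
\begin{equation}\label{eq:pisier2}
  \sum_{x\in B}\nu'(x)|f(x)|\le2\Lambda K^{1/p}(\beta\,\#B)^{1-1/p}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Lambda_*$ be the supremum of $\nu(\max_i|f_i|)$ over all finite families in
$U$ with $\sum_i\|f_i\|_p^p\le1$. With independent random signs $\epsilon_i$ we have
$\max_i|f_i|\le\E|\sum_i\epsilon_if_i|$ pointwise, and
\[
  \E\Bigl\|\sum_i\epsilon_if_i\Bigr\|_p^p
  \le\int_G\Bigl(\sum_if_i^2\Bigr)^{p/2}\mathrm{d}\mu\le\sum_i\|f_i\|_p^p\le1 .
\]
Hence $\Lambda_*\le\Lambda$. Families of $\#G$ functions suffice, so the supremum is
attained. For a maximizing family put $\rho:=\Lambda^{-1}\max_i|f_i|$.
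Adjoining $f/\tau$ to this family and rescaling, we get
\[
  \nu\bigl(\max\{\Lambda\rho,|f|/\tau\}\bigr)
  \le\Lambda_*(1+\tau^{-p})^{1/p}\le\nu(\Lambda\rho)+\Lambda\tau^{-p},
\]
which is \eqref{eq:pisier1}. It follows that the sum in \eqref{eq:pisier2} is at most
$\Lambda\tau\beta\,\#B+K\Lambda\tau^{1-p}$. For $B\ne\emptyset$, choose
$\tau=(K/(\beta\,\#B))^{1/p}$.
\end{proof}

It remains to pass from finite to general spaces. On a standard Borel probability
space, fix successively finer finite partitions $\mathcal A_k$ that generate the
Borel sets. Let $P_k$ be the corresponding conditional expectations, so that
$P_kf\to f$ in $L_1$ for every $f\in L_1$. The cells of positive measure form a finite
probability space $G_k$, and we regard $P_kf$ as a function on~$G_k$.

\begin{lemma}\label{lem:limit}
For each $k$ let $Q^{(k)}$ be an unbiased convex $n$-point rule on $G_k$.
There are an unbiased convex $n$-point rule $Q$ on $G$ and a subsequence along which
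$Q^{(k)}(P_kf)\to Qf$ in distribution for every $f\in L_1$.
\end{lemma}

\begin{proof}
Replace each cell $A$ selected by $Q^{(k)}$ with a point drawn from
$\mu(\,\cdot\mid A)$. This gives an unbiased convex rule $\widehat Q^{(k)}$ on $G$ with
\[
  \E|\widehat Q^{(k)}f-Q^{(k)}(P_kf)|\le\|f-P_kf\|_1\longrightarrow0 .
\]
By the Borel isomorphism theorem, $G$ carries a compact metrizable topology with the
given Borel sets. The weights and nodes of $\widehat Q^{(k)}$ then lie in a compact
metric space, so their laws converge weakly along a subsequence.
Let $Q$ be the convex rule with the limit law.

For continuous $g$ we have $\widehat Q^{(k)}g\to Qg$ in distribution and
$\E Qg=\Int g$. Thus the measure $A\mapsto\E Q\ind_A$ equals $\mu$, and $Q$ is
unbiased. For $f\in L_1$ and continuous $g$, both $\E|\widehat Q^{(k)}(f-g)|$ and
$\E|Q(f-g)|$ are at most $\|f-g\|_1$, which can be made arbitrarily small.
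Testing with bounded Lipschitz functions shows that $\widehat Q^{(k)}f\to Qf$ in
distribution.
\end{proof}

To deduce Propositions~\ref{prop:scale} and~\ref{prop:FN} from their finite
versions, apply the latter on $G_k$ to the spaces $P_kY_i$ or $P_kV$.
The map $P_k$ preserves integrals and increases neither dimensions nor any
$L_v$-norm. So the errors $Q^{(k)}(P_kf)-\Int f$ obey the asserted bounds in terms of
the norms of $f$, uniformly in~$k$. Bounds on $\E|Z|^u$ and on $\P(|Z|>\eps)$ are
preserved under convergence in distribution, and so is exactness.

\end{document}
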